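\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}

\title{How much can the variance profile of random initial conditions
help in the spiked tensor model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider dynamics on the sphere started from the direction of a centered
Gaussian vector with independent components, whose variances may be chosen with
full knowledge of the signal and the disorder. Suppose that the model and the
dynamics are rotationally invariant, and that the nonzero variances differ by a
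factor of at most $\exp(e^{\sqrt{\log N}})$. We prove that polynomially many
uniform restarts then match any such profile, up to an arbitrarily small fixed
loss in success probability and for any running time. This follows from an
entropy bound of the sharp order $\log N$. We apply it to the gradient flow of
the spiked tensor model of order $p\ge3$, with a uniformly random signal and
isotropic Gaussian noise, and with no restriction on the variances. The best
profile recovers the signal in bounded time, with probability bounded away from
zero, at signal strength of order $(N/\log N)^{(p-2)/2}$ and at no smaller order.
At fixed strength and times, no profile changes the large-$N$ overlap or
correlation function.
\end{abstract}

\section{Introduction}
The outcome of a local search in a rough landscape can depend strongly on where
the search begins. A standard setting for this question is the spiked tensor
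model \cite{MR}, in which a unit vector $v\in\RR^N$ is to be estimated from
\begin{equation}
  Y=r\,v^{\otimes p}+N^{-1/2}W,\qquad p\ge3 .
\label{model}
\end{equation}
We take $v$ uniform on the sphere and $W$ an independent standard Gaussian vector
in the Euclidean space of symmetric tensors. Spectral methods find $v$ at
strengths $r$ of about $N^{(p-2)/4}$ \cite{MR,HSS}. Gradient flow and Langevin
dynamics, started uniformly in the correct hemisphere, find it for $r=N^\alpha$
with $\alpha>(p-2)/2$ \cite{BGJ}.

Sazonov \cite{Saz} proposed to study the gradient dynamics from a centered
Gaussian initial condition with covariance
\begin{equation}
  \langle\varphi_i\varphi_j\rangle=\delta_{ij}\,\chi_j/N ,
\label{cov}
\end{equation}
where the profile $\chi$ represents prior information about the signal. He also
suggested that the use of different starting points could improve the dynamics.
His melonic saddle point equations, derived by a formal path integral, contain
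$\chi$ only through $\sum_j\chi_j$. They always have a solution with zero overlap,
which is that of the pure $p$-spin model. This leaves open what a well-chosen
profile can achieve.

Other informed initial conditions achieve a great deal. Moving the starting point
to a suitable average brings local dynamics to the scale $N^{(p-2)/4}$, as
predicted in \cite{BCR} and proved for Langevin dynamics in \cite{DS,Kho}.
Starting points that depend on the disorder can change the mean-field equations
\cite{DeSu}. A profile, too, can carry much information: if $\chi$ is supported on
$\{j:v_j>0\}$, one sample of $\varphi$ reveals every sign of $v$. The closest
lower bounds known to us do not cover such starts. Those of \cite{BGJ} concern
Langevin dynamics with Gibbs-type initial laws. Those of Khoury \cite{Kho}, for
$p=3$, concern high-temperature Langevin dynamics from a uniform start, and
observers with a limited number of queries or a limited observation time.

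Here we let $\chi$ be an arbitrary function of the signal and the noise, and
obtain two kinds of results.

The first holds for every rotationally invariant problem and algorithm, with any
running time, when the nonzero variances are within a factor
$\exp(e^{\sqrt{\log N}})$ of each other. Up to a rotation, the starting direction
then has relative entropy $O(\log N)$ with respect to a uniform one, and this
order is attained (Theorem~\ref{T1}). Hence $N^{O(1/\delta)}$ uniform restarts
match the success probability of any such profile up to $\delta$
(Theorem~\ref{T2}).

The second concerns the spherical gradient flow for \eqref{model} and holds for
all profiles (Theorem~\ref{T3}). In bounded time, no profile gives recovery when
$r=o((N/\log N)^{(p-2)/2})$. An explicit profile gives recovery with probability
at least $1/2-o(1)$ at a constant multiple of this scale, where profiles
independent of the instance fail. For $r=N^\alpha$ with $0<\alpha<(p-2)/2$, every
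profile fails up to times $o(N^{1/2-\alpha/(p-2)})$. For fixed $r$ and fixed
times, every profile leads to zero overlap and to the correlation function of the
pure $p$-spin model.

Our starting tool is the subadditivity of entropy on the orthogonal group. It is
due to Barthe, Cordero-Erausquin, Ledoux and Maurey \cite{BCLM}, who extended the
heat flow method of Carlen, Lieb and Loss \cite{CLL}. It readily handles profiles
that are constant on their support, a case related to the sampling of sets by
random subspaces \cite{KR}. The main work is to handle variances spread over many
scales without paying for each scale. This is done in Section~\ref{general}.
Section~\ref{tensor} treats the spiked tensor model.

\section{Entropy of random initial conditions with a variance profile}
\label{general}
Write $\hat z=z/|z|$, and let $P_V$ be the orthogonal projector on $V$. A
\emph{profile} is a nonzero vector $\chi\in[0,\infty)^N$. It defines the starting
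point $\hat\varphi$, where $\varphi\sim\mathcal N(0,\diag\chi)$, so the
normalization in \eqref{cov} plays no role. The profile has \emph{range at most
$\Lambda$} if the ratio of any two nonzero entries is at most $\Lambda$. Zero
entries are allowed. We take $N\ge2$, $\Lambda\ge16$, and put
\begin{equation}
  L:=\log N+(\log\log\Lambda)^2 .
\end{equation}
Thus $L\le2\log N$ when $\Lambda\le\exp(e^{\sqrt{\log N}})$. In this section $C,c$
denote positive absolute constants. For a random unit vector or orthonormal frame
$X$, let $K(X)$ be the relative entropy of its law with respect to the uniform law.

\begin{theorem}\label{T1}
Let $U$ be Haar distributed on $O(N)$, and let $\chi=\chi(U)$ be any measurable
choice of a profile of range at most $\Lambda$. Given $U$, draw
$\varphi\sim\mathcal N(0,\diag\chi)$. Then $K(U\hat\varphi)\le CL$.
\end{theorem}

To state the consequence for algorithms, let $\mathcal Y$ be a random instance
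whose law is invariant under a measurable action of $O(N)$, such as
$\mathcal Y=(v,W)$. Let $\psi(\mathcal Y,\sigma)\in[0,1]$ be the probability that
a run started at $\sigma$ succeeds. We assume only that $\psi$ is measurable and
that $\psi(U\mathcal Y,U\sigma)=\psi(\mathcal Y,\sigma)$ for all $U$.

\begin{theorem}\label{T2}
Let $\chi=\chi(\mathcal Y)$ be any measurable choice of a profile of range at most
$\Lambda$. Put $p_\chi=\E\psi(\mathcal Y,\hat\varphi)$, and let $p_{\rm unif}$ be
the success probability from an independent uniform start. Then
\begin{equation}
  p_\chi\le \frac{CL}{\log(1/p_{\rm unif})}\,.
\label{transfer}
\end{equation}
Moreover, for $0<\delta<1$, among $\lceil e^{CL/\delta}\rceil$ independent
uniformly started runs on the same instance, at least one succeeds with
probability at least $p_\chi-\delta$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{T2} from Theorem~\ref{T1}]
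Fix $\mathcal Y$, take $U$ Haar, and draw $\varphi$ with the profile
$\chi(U^{-1}\mathcal Y)$. Let $\psi_1(\mathcal Y)$ be the mean of
$\psi(\mathcal Y,U\hat\varphi)$, and $\psi_0(\mathcal Y)$ the uniform mean of
$\psi(\mathcal Y,\cdot)$. By invariance, $\E\psi_1=p_\chi$. By Theorem~\ref{T1}
and data processing, the binary relative entropy satisfies
$d(\psi_1\|\psi_0)\le CL$. Convexity gives $d(p_\chi\|p_{\rm unif})\le CL$. Since
$d(x\|y)\ge x\log(1/y)-\log2$, we obtain \eqref{transfer}, and also
$\psi_1\log(1/\psi_0)\le C'L$. So $\psi_1\le\delta/2$ unless
$\psi_0\ge e^{-2C'L/\delta}$. The latter event therefore has probability at least
$p_\chi-\delta/2$. On it, $\lceil e^{3C'L/\delta}\rceil$ runs all fail with
probability at most $\delta/2$.
\end{proof}

For $u$ uniform on $S^{n-1}$ and a projector $P$ of rank $d$, Jensen's inequality
for the length of a standard Gaussian vector gives
\begin{equation}
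  \E\,e^{n|Pu|^2/4}\le 2^{d/2}.
\label{mgf}
\end{equation}
This shows that the order $\log N$ is optimal. Let $\chi$ be supported on the
index $j$ that maximizes $|U_{1j}|$. The first coordinate of $U\hat\varphi$ then
exceeds $\sqrt{\log N/N}$ in absolute value with probability $1-o(1)$. By
\eqref{mgf}, this event has uniform measure at most $\sqrt2N^{-1/4}$. Hence
$K(U\hat\varphi)\ge(1/4-o(1))\log N$, and polynomially many uniform points are
needed to reproduce the event.

We now prove Theorem~\ref{T1}. If $\chi$ is the indicator of $k$ coordinates, their
selection costs entropy $k\log N$, and Lemma~\ref{BL} below divides this by $k/2$.
A general profile is a sum of about $\log N$ nearly flat layers. Adding their
costs would lose a factor $\log N$. We use the random signs of the layers to
\emph{average} their costs instead.

\paragraph{Subadditivity.}
Let $(X,X')$ be a random orthonormal frame and $\zeta$ a random variable. Let
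$\kk(X'|X,\zeta)$ be the relative entropy of the conditional law of $X'$ with
respect to the uniform law on frames in $X^\perp$. It is a function of $(X,\zeta)$,
and we call its mean $K(X'|X,\zeta)$. With $I$ denoting mutual information,
\begin{align}
  K(X,X'|\zeta)&=K(X|\zeta)+K(X'|X,\zeta),\label{chain}\\
  K(X'|X,\zeta,\zeta')&=K(X'|X,\zeta)+I(X';\zeta'|X,\zeta).\label{side}
\end{align}
In particular, side information increases $K$. Also, if two probability densities
on the sphere satisfy $f\le Ag$, then
\begin{equation}
  \int f\log f\le\log A+A\int g(\log g)_+\le A\Big(2+\int g\log g\Big).
\label{dom}
\end{equation}

The constant $2$ in the next lemma is the entropy form of
\cite[Proposition~9]{BCLM}; see \cite{CC} for the duality. We repeat the heat flow
proof because we also need a constant close to $1$.

\begin{lemma}\label{BL}
Let $X$ be a random orthonormal $d$-frame in $\RR^n$, $n\ge2$. Let $\nu$ be a finite
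measure on $S^{d-1}$, and $\kappa=\|\int\theta\theta^Td\nu\|_{\rm op}$. Then
\[
  \int K(X\theta)\,d\nu(\theta)\le\beta\kappa K(X)
\]
with $\beta=2$. If the density $f$ of $X$ satisfies $\sup f\le M\inf f$, one may
also take $\beta=(1+\sqrt{2\varepsilon})^2$, where $\varepsilon=4(d+\log M)/(n-1)$.
\end{lemma}

\begin{proof}
Complete $X$ uniformly to $O\in O(n)$ and multiply on the left by a Brownian motion
on $SO(n)$. The law of each $O\theta$ then follows the spherical heat flow, and the
bound on $\sup f/\inf f$ is preserved. The time integral of the Fisher information
of $O\theta$ equals $K(X\theta)$, and that of $O$ is at most $K(X)$. So it suffices
to compare the Fisher informations at a positive time.

Let $f$ and $f_\theta$ be the smooth densities of $O$ and $O\theta$ at that time.
Define a skew matrix $\Omega(O)$ by
$\partial_t\log f(e^{tA}O)|_{t=0}=\frac12\Tr A^T\Omega$ for skew $A$, and put
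$\xi=\nabla\log f_\theta(O\theta)$. The Fisher informations are
$\mathcal I=\frac12\E\|\Omega\|_{\rm HS}^2$ and $\E|\xi|^2$. Differentiating the
marginal density gives $\E[\Omega|O\theta=x]=\xi x^T-x\xi^T$. Therefore
\[
  \mathcal J:=\int\E|\xi|^2d\nu=\int\E\langle\xi,\Omega O\theta\rangle\,d\nu .
\]
Since $\int|\Omega O\theta|^2d\nu\le\kappa\|\Omega\|^2_{\rm HS}$, Cauchy--Schwarz
gives $\mathcal J\le2\kappa\mathcal I$.

For the second claim, let $P$ project on the first $d$ columns of $O$. Skew symmetry
gives $\|(1-P)\Omega P\|_{\rm HS}^2\le\frac12\|\Omega\|_{\rm HS}^2$. Given
$O\theta=x$, the vector $\xi\perp x$ is fixed, and the projector $P-xx^T$ has density
at most $M$ with respect to a uniform projector of rank $d-1$ in $x^\perp$. By
\eqref{mgf} and Jensen's inequality, $\E[|P\xi|^2|x]\le\varepsilon|\xi|^2$. Splitting
$\xi=(1-P)\xi+P\xi$, we find
$\mathcal J\le\sqrt{\mathcal J}\sqrt{\kappa\mathcal I}
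+\sqrt{\varepsilon\mathcal J}\sqrt{2\kappa\mathcal I}$.
\end{proof}

For a random linear isometry $F$ into $\RR^N$, put $D(V)=K(F|_V)$. This is increasing
in the subspace $V$. Let $V\subset V'$ with $\dim V\le N-2$, and let $\nu$ be a
measure on the unit sphere of $V'\cap V^\perp$. Conditioning on $F|_V$ in
Lemma~\ref{BL} and using \eqref{chain}, we get
\begin{equation}
  \int\big[D(V+\RR\theta)-D(V)\big]d\nu(\theta)\le\beta\kappa\,\big[D(V')-D(V)\big].
\label{cond}
\end{equation}
A bound on $\sup f/\inf f$ is inherited by the conditional densities used here.

\paragraph{Slicing a Gaussian vector.}
Let $S=\diag(s_1\ge s_2\ge\dots\ge0)$ be nonzero. Suppose that its top eigenspace has
dimension at least $k$ and contains a subspace $V_0$. Choose thresholds
$s_1=t_0>t_1>\dots>t_B=0$ with $\dim V_0+B\le k/2$, and set
\[
  \delta_a=t_{a-1}-t_a,\qquad S_a=\diag\big((\min(s_i,t_{a-1})-t_a)_+\big),
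\]
so that $\sum_aS_a=S$. Draw successively
\[
  \eta_a\sim\mathcal N(0,S_a-\delta_aP_{V_{a-1}}),\qquad V_a=V_{a-1}+\RR\eta_a .
\]
This makes sense because $V_{a-1}$ is supported on $\{i:s_i\ge t_{a-1}\}$, where
$S_a$ equals $\delta_a$. The vectors $\eta_a$ are orthogonal to each other and to
$V_0$. With independent standard normal variables $g_a$, put
\[
  c_a=|\eta_a|+\sqrt{t_a}\,g_a,\quad y=\sum_ac_a\hat\eta_a,\quad
  m_a=\E|\eta_a|^2,\quad\omega_a=\max(1,|\eta_a|^2/m_a).
\]

\begin{lemma}\label{slice}
(i) The vector $y$ has law $\mathcal N(0,S-t_0P_{V_0})$.
(ii) The norm $|\eta_a|$ is independent of $\eta_{<a}$, and the joint law of the
$\eta_a$ is invariant under changes of their signs.
(iii) If the top eigenspace of $S_a$ has dimension at least $n\ge k$, then
$\|\E[\omega_a\hat\eta_a\hat\eta_a^T|\eta_{<a}]\|_{\rm op}\le4/n$.
\end{lemma}

\begin{proof}
Take independent standard normal variables $g_{ab}$. Given the past, the vector
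$\eta_a+\sqrt{\delta_a}\sum_{b<a}g_{ab}\hat\eta_b$ has the fixed law
$\mathcal N(0,S_a-\delta_aP_{V_0})$. These vectors are thus independent. Their sum
has the law of $y$ because $\sum_{a>b}\delta_a=t_b$. This proves (i).

The conditional covariance of $\eta_a$ has a deterministic spectrum and depends on
the past only through $V_{a-1}$, which gives (ii). Its top eigenvalue $\delta_a$ has
multiplicity at least $n/2$. Hence the conditional mean of
$\hat\eta_a\hat\eta_a^T$, which is diagonal in the same basis, has entries at most
$2/n$. Also $\delta_a/m_a\le2/n$. Adding the two bounds gives (iii).
\end{proof}

\paragraph{Rounding the profile.}
Scale and sort the profile so that $1=\chi_{j_1}\ge\dots\ge\chi_{j_N}$. Define
$\lambda_i$ by rounding $\log\chi_{j_i}$ up to a multiple of
$4^{-\lfloor\log_2i\rfloor}$, leaving zero variances unchanged. Then reset
$\lambda_1=2$, and put $\lambda_i=0$ for $i>N$. The grids are nested, so $\lambda_i$
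is nonincreasing. Their meshes sum to at most $2$, so the original Gaussian law is at
most $\sqrt2\,e<4$ times the new one. By \eqref{dom}, it suffices to treat the
rounded profile.

Let $F$ be the matrix with columns $Ue_{j_1},\dots,Ue_{j_N}$. Let $E_k$ be the span of
the first $k$ coordinate vectors, and $\ell_k=(j_i,\lambda_i)_{i\le k}$. For $k>N$
these mean $E_N$ and $\ell_N$. Each $\lambda_i$ takes at most $2+i^2\log\Lambda$
values, so $\ell_k$ takes at most $e^{4kL}$ values. Since $U$ is Haar distributed,
\begin{equation}
\begin{gathered}
  \text{given an event $\mathcal E$ that fixes $j_1,\dots,j_k$,}\\
  \text{the frame $F|_{E_k}$ has density at most $1/\PP(\mathcal E)$.}
\end{gathered}
\label{select}
\end{equation}
Given $U$, let $z_k$ have law $\mathcal N(0,\diag((\lambda_i-\lambda_k)_+))$. For
$k\ge2$ it is almost surely a nonzero vector of $E_k$. We must show that
$K(F\hat z_k)\le CL$ for $k>N$. Conditioning on $\ell_N$ gives the bound $4NL$, so we
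may assume $N$ large. Below, $k_0$ is a sufficiently large absolute power of two.

\paragraph{The largest variances.}
Let $h$ be the power of two in $(\frac12\sqrt{\log N},\sqrt{\log N}]$.

\begin{lemma}\label{head}
$K(F\hat z_h)\le CL$.
\end{lemma}

\begin{proof}
The vector $(\lambda_1,\dots,\lambda_h)$ lies in a set $\mathcal V$ with
$\log|\mathcal V|\le h\log(2h^2\log\Lambda)\le CL$. Replace the joint law of this
vector and $F|_{E_h}$ by its average with the uniform law on
$\mathcal V\times\{\text{frames}\}$. By \eqref{dom}, this costs a constant factor.
Now condition on $(\lambda_1,\dots,\lambda_h)$. Then $z_h$ is independent of $F$, and
by convexity it suffices to bound $\E D(\RR z_h)$.

The original law of $F|_{E_k}$ has density at most $N^k$. The new conditional density
is thus at most $1+N^k|\mathcal V|$, and
\begin{equation}
  D(E_k)\le k\log N+CL\le CkL\qquad(k\le h).
\label{nested}
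\end{equation}
If $\log\log\Lambda>\log N$, then $D(E_h)\le CL$ and we are done. Otherwise, the
density of $F|_{E_h}$ satisfies the ratio condition of Lemma~\ref{BL} with
$M=1+N^h|\mathcal V|=e^{O(\log^2N)}$. So \eqref{cond} holds inside $E_h$ with
$\beta=1+N^{-1/3}$.

For a power of two $k\ge k_0$, define
\[
  \Gamma_k=\sup\ \E\Big[\max(1,|y|^2/m)\,\big(D(V_0+\RR y)-D(V_0)\big)\Big],
  \qquad m=\E|y|^2 .
\]
Here $y\sim\mathcal N(0,S-s_1P_{V_0})$. The supremum is over nonzero, nonnegative,
nonincreasing diagonal $S$ supported on $E_h$ whose top eigenspace has dimension at
least $k$, and over subspaces $V_0$ of that eigenspace with $\dim V_0\le k/4$. Put
$\Gamma_k=0$ for $k>h$. We claim that
\begin{equation}
  \Gamma_k\le\beta\,(1+Ck^{-1/4})\max(CL,\Gamma_{2k}).
\label{rec}
\end{equation}

Let $q=\lceil k^{1/4}\rceil$. Choose thresholds that give $q$ slices with equal values
of $\Tr(S_a-\delta_aP_{V_0})$, and add $s_{2k}$ as one more threshold if it is not
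already one. Then $B\le q+1\le k/4$, $m_a\le m/q$ and $t_0\le2m/k$. Realize $y$ as in
Lemma~\ref{slice}, and put $\Delta_a=D(V_a)-D(V_{a-1})\ge0$. We have
\begin{equation}
  \E[\omega_a\Delta_a|\eta_{<a}]\le\max(CL,\Gamma_{2k}).
\label{child}
\end{equation}
Indeed, if $t_a\ge s_{2k}$, then $V_a\subset E_{\min(2k,h)}$, and the bound $CL$
follows from \eqref{cond}, \eqref{nested} and Lemma~\ref{slice}(iii). Otherwise
$t_{a-1}\le s_{2k}$. The top eigenspace of $S_a$ then has dimension at least $2k$, and
$\dim V_{a-1}\le k/2$, so the definition of $\Gamma_{2k}$ applies.

Next we combine the slices. With $m'=(1-2/q)m$,
\[
  \max(1,|y|^2/m)\,\hat y\hat y^T\preceq yy^T/m'+\mathbf 1\{|y|^2<m'\}\,{\rm Id}.
\]
Condition on all the $\eta_b$ up to their signs. This fixes $V_B$ and the $\Delta_b$.
The conditional mean of $yy^T$ is $\sum_b(|\eta_b|^2+t_b)\hat\eta_b\hat\eta_b^T$. Also
$|\eta_a|^2\le\omega_am/q$. So for every $a$, the conditional mean of the left side
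has norm at most $\omega_aZ_a$, where
\[
  Z_a=\frac{\max(m/q,\max_{b\ne a}|\eta_b|^2)+t_0}{m'}
  +\PP\Big(\sum_{b\ne a}c_b^2<m'\ \Big|\ |\eta_b|,\ b\ne a\Big).
\]
Apply \eqref{cond} with $V'=V_B$. The expectation defining $\Gamma_k$ is then at most
$\beta\sum_a\E[Z_a\omega_a\Delta_a]$. By Lemma~\ref{slice}(ii), $\E[Z_a|\eta_{\le a}]$
depends only on $\eta_{<a}$. Hence \eqref{child} bounds this sum by
$\beta\max(CL,\Gamma_{2k})\sum_a\E Z_a$.

Both $\sum_b\Var|\eta_b|^2$ and $\sum_b\Var c_b^2=\Var|y|^2$ are at most
$2t_0m\le4m^2/k$. The maximum in $Z_a$ therefore has mean at most $m/q+2m/\sqrt k$.
The sum $\sum_{b\ne a}c_b^2$ has mean $m-m_a-t_a\ge m(1-1/q-2/k)$. By Chebyshev's
inequality, the last term of $Z_a$ has mean at most $Cq^2/k$. Thus
$\E Z_a\le(1+C/q)/q$, which proves \eqref{rec}.

The product of the factors in \eqref{rec} over $k=k_0,2k_0,\dots,h$ is bounded, so
$\Gamma_{k_0}\le CL$. Finally, $z_h$ is distributed as $z_{k_0}$ plus an independent
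Gaussian vector with covariance
$S=\diag((\min(\lambda_i,\lambda_{k_0})-\lambda_h)_+)$. Taking $V_0=\RR z_{k_0}$, we
get $\E D(\RR z_h)\le D(E_{k_0})+\Gamma_{k_0}\le CL$. This also holds if $S=0$.
\end{proof}

\paragraph{The remaining variances.}
We cannot afford to condition on all the remaining $\lambda_i$. We reveal only a few
of them, together with the norms of the slices.

\begin{lemma}\label{tail}
Let $k$ be a power of two with $k_0\le k\le N$. Let $k'=2^Jk$ for an integer
$1\le J\le k^{1/3}$. Then $K(F\hat z_{k'})\le K(F\hat z_k)+CL$.
\end{lemma}

\begin{proof}
Put $z=z_k$, $\tau=(\lambda_k,\lambda_{2k},\lambda_{4k},\dots,\lambda_{k'})$, and
$s_i=(\min(\lambda_i,\lambda_k)-\lambda_{k'})_+$. If $\lambda_k=\lambda_{k'}$, then
$z_{k'}=z$. In that case we run the construction below with
$s_i=\mathbf 1\{i\le k\}$, and do not use the resulting $y$ in $z_{k'}$.

For $0\le j<J$ let $d_j=s_{2^jk}-s_{2^{j+1}k}$, and put $m=\sum_j2^jk\,d_j$. Cut the
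interval $[s_{2^{j+1}k},s_{2^jk}]$ into $\lceil J2^jk\,d_j/m\rceil$ equal parts. This
gives $B\le2J$ slices, with thresholds determined by $\tau$. For a slice $a$ in the
$j$th interval, put $n_a=2^jk$. Then $S_a$ is constant on $E_{n_a}$, is supported on
$E_{2n_a}$, and is determined by $(\tau,\ell_{2n_a})$. Moreover,
\begin{equation}
  n_a\delta_a\le m/J,\qquad\sum_an_a\delta_a=m,\qquad t_0\le m/k .
\label{sizes}
\end{equation}
Given $U$ and $z$, perform the slicing with $V_0=\RR z$. When
$\lambda_k>\lambda_{k'}$, Lemma~\ref{slice}(i) lets us take
$z_{k'}=(|z|+\sqrt{t_0}\,g_0)\hat z+y$, with a further independent normal variable
$g_0$. Define $x=F\hat z$, $x'=F\hat y$, $x_a=F\hat\eta_a$, $X=(x_1,\dots,x_B)$, and
\[
  \alpha=(\lambda_k,\lambda_{k'},|z|,|y|,g_0),\qquad
  \zeta=(\tau,|z|,|\eta_1|,\dots,|\eta_B|,g_0,\dots,g_B).
\]
Given $\alpha$, the vector $F\hat z_{k'}$ is a fixed unit combination of $x$ and $x'$.
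Also, $\alpha$ is a function of $\zeta$. By \eqref{chain} and \eqref{side},
\begin{equation}
  K(F\hat z_{k'})\le K(x,x'|\alpha)\le K(x)+I(x;\alpha)+K(x'|x,\zeta).
\label{split}
\end{equation}

\emph{The norms reveal little.} Given $U$ and the directions $\hat z,\hat\eta_a$, the
variables $\log|z|$ and $\log|\eta_a|$ are independent. Each is a translate of the
logarithm of a chi variable with at most $N$ degrees of freedom, so it has density at
most $C\sqrt N$. Given only $\tau$, each has variance at most $C\log^2N$. This is
because $|z|^2$ and $|\eta_a|^2/\delta_a$ lie, up to a factor $2$, stochastically
between chi-square variables with $1$ and $N$ degrees of freedom. The difference of
the two differential entropies is thus at most $C\log N$ per norm. The $g_a$ are
independent of these variables. Hence
\begin{equation}
  I(x,X;\zeta|\tau)\le CJL,\qquad I(x;\alpha)\le CL .
\label{leak}
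\end{equation}
The second bound follows from the same argument for $z$ and $y$, since the pair
$(\lambda_k,\lambda_{k'})$ has entropy at most $8L$.

\emph{Each slice costs $O(L)$.} Fix $\tau$. To bound the mean of
$\kk(x_a|x,x_{<a},\tau)$, condition further on $\ell_{2n_a}$, $z$ and $\eta_{\le a}$.
Given $(\tau,\ell_{2n_a})$, the vectors $z,\eta_{\le a}$ are independent of $F$. Write
$\PP(\tau,\ell_{2n_a})$ for the probability of the observed value. Then \eqref{cond}
with $\beta=2$ and $V'=E_{2n_a}$, Lemma~\ref{slice}(iii) and \eqref{select} give the
bound
\[
  \frac8{n_a}\,\E\Big[\log\frac1{\PP(\tau,\ell_{2n_a})}\,\Big|\,\tau\Big]
  \le64L+\frac8k\log\frac1{\PP(\tau)} .
\]
The entropy of $\tau$ is at most $4(J+1)L$. Summing over $a$ and averaging, we get
$K(X|x,\tau)\le CJL$. By \eqref{side} and \eqref{leak},
\begin{equation}
  K(X|x,\zeta)\le CJL .
\label{frame}
\end{equation}

\emph{The signs average these costs.} Let $\mathcal G$ be the event that
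$n_a\delta_a/4\le|\eta_a|^2\le4n_a\delta_a$ and $g_a^2\le k/(64J)$ for all
$1\le a\le B$. It is determined by $\zeta$. Given $U$, the variable
$|\eta_a|^2/\delta_a$ lies stochastically between chi-square variables with $n_a/2$ and
$2n_a$ degrees of freedom. So $\PP(\mathcal G^c|U)\le CJe^{-ck/J}$. On $\mathcal G$,
\eqref{sizes} gives $c_a^2\le5m/J$ and $|y|\ge\sqrt m/2-\sqrt{m/32}\ge\sqrt m/4$.

Given $(x,\zeta)$, the law of $X$ is invariant under sign changes. Thus $x'$ has the
same conditional law as $X\theta$ for each $\theta=(\pm c_a/|y|)_a$. Apply
Lemma~\ref{BL} to the uniform measure on these vectors, for which
$\kappa=\max_ac_a^2/|y|^2$. We obtain
\[
  \kk(x'|x,\zeta)\le\frac{160}J\,\kk(X|x,\zeta)\quad\text{on }\mathcal G .
\]
By \eqref{frame}, the event $\mathcal G$ contributes at most $CL$ to $K(x'|x,\zeta)$.

On $\mathcal G^c$, condition further on $\ell_{k'}$, $z$ and all the $\eta_a$. Given
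$\ell_{k'}$, these vectors and the $g_a$ are independent of $F$. By convexity and
\eqref{select}, the contribution of $\mathcal G^c$ is at most
\[
  \E\Big[\mathbf 1_{\mathcal G^c}\log\frac1{\PP(\ell_{k'})}\Big]
  \le CJe^{-ck/J}\,2^JkL\le CL ,
\]
since $J\le k^{1/3}$. The lemma now follows from \eqref{split} and \eqref{leak}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Start from Lemma~\ref{head}. Apply Lemma~\ref{tail} to pass from $h$ to a power of two
$k_1$ of order $\log^4N$. This needs $J=O(\log\log N)\le h^{1/3}$. Apply it once more
with $J=\lceil\log_2N\rceil\le k_1^{1/3}$ to reach an index larger than $N$.
\end{proof}

\section{Spiked tensor model}
\label{tensor}
We return to \eqref{model} with $r\ge0$. Constants may now depend on $p$. The gradient
flow on the unit sphere is
\begin{equation}
  \dot\sigma=G(\sigma):=Y[\sigma^{\otimes(p-1)}]-Y[\sigma^{\otimes p}]\,\sigma,
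  \qquad\sigma_0=\hat\varphi ,
\label{flow}
\end{equation}
where the brackets denote contraction. If the constraint is replaced by a radial term
in the Hamiltonian, as in \cite{Saz}, the direction of the field still follows
\eqref{flow} up to a change of time, by homogeneity. The overlap and the correlation
function are
\[
  R(t)=\langle v,\sigma_t\rangle,\qquad Q(t,s)=\langle\sigma_t,\sigma_s\rangle .
\]
Let $Q^0_N(t,s)$ be a median of $Q(t,s)$ in the pure $p$-spin model, $r=0$, with a
uniform start.

\begin{theorem}\label{T3}
Let $\chi=\chi(v,W)$ be any measurable choice of a profile, of any range.
\begin{enumerate}
\item[(i)] If $T\ge1$, $0<\rho\le1$ and $r\rho^{p-2}\le1$, then
\[
  \PP\Big(\sup_{t\le T}|R(t)|\ge\rho\Big)\le\frac{C\,T(T+\log N)}{N\rho^2}.
\]
\item[(ii)] For fixed $r,t,s$ there is $C'=C'(p,r,t,s)$ such that, for $0<\rho\le1$,
\[
  \PP\big(|Q(t,s)-Q_N^0(t,s)|\ge\rho\big)\le\frac{C'\log N}{N\rho^2}.
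\]
\item[(iii)] Suppose that $\chi$ is supported on the index that maximizes $|v_j|$, and
that $r\ge C(N/\log N)^{(p-2)/2}$. Then $|R(t)|\ge1-C/r$ for all $t\ge1$ with
probability at least $1/2-o(1)$, and with probability $1-o(1)$ if $p$ is even.
\item[(iv)] If $\chi$ does not depend on $(v,W)$ and $r=o(N^{(p-2)/2})$, then
$\sup_{t\le T}|R(t)|\to0$ in probability for each fixed $T$.
\end{enumerate}
\end{theorem}

The lower bounds stated in the introduction follow from (i), with $\rho=r^{-1/(p-2)}$
when $r\to\infty$ and with a small fixed $\rho$ when $r$ is bounded.

Let $\mathcal B$ be the event that $|W[u_1\otimes\dots\otimes u_p]|\le C\sqrt N$ for all
unit vectors $u_i$. The standard net argument gives $\PP(\mathcal B)\ge1-e^{-N}$. Let
$\sigma^0_t$ be the flow with the same noise and the same start, but with $r=0$. On
$\mathcal B$ its vector field $G_0$ is bounded and Lipschitz on the unit ball, with
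constant $C$. Since $G=G_0+rR^{p-1}(v-R\sigma)$, Gronwall's inequality gives, on
$\mathcal B$,
\begin{equation}
  |\sigma_t-\sigma_t^0|\le e^{Ct}A(t),\qquad A(t):=\int_0^tr|R(t')|^{p-1}dt' .
\label{compare}
\end{equation}

To use Theorem~\ref{T2} we need a large deviation bound for the uniform start. We get
it by simulating the flow with few contractions of $Y$. The truncated likelihood ratio
argument follows the approach of Simchowitz, El Alaoui and Recht \cite{SER} for
matrices. Sharp query bounds for $p=3$ are in \cite{Kho}.

\begin{lemma}\label{unif}
There are constants $C_1,C_2\ge1$ with the following property. Let $T,\rho,r$ be as in
Theorem~\ref{T3}(i), with $N\rho^2\ge C_1T(T+\log N)$. Let $\sigma_0$ be uniform and
independent of $(v,W)$, and put $\epsilon=e^{-C_2(T+\log N)}$. With probability at
least $1-2e^{-cN\rho^2}$, every trajectory that starts on the sphere within distance
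$\epsilon$ of $\sigma_0$ satisfies $|R|<\rho$ on $[0,T]$.
\end{lemma}

\begin{proof}
For a subspace $V$, let $\Pi_V$ project on the span of the symmetrizations of
$V^{\otimes(p-1)}\otimes\RR^N$. Knowing $\Pi_VY$ means knowing all vectors
$Y[u_1\otimes\dots\otimes u_{p-1}]$ with $u_i\in V$. With $x=|P_Vv|$,
\begin{equation}
  \|\Pi_Vv^{\otimes p}\|^2=x^{2p}+p\,x^{2p-2}(1-x^2)\le p\,x^{2p-2}.
\label{seen}
\end{equation}
Put $\rho_0=c_0\rho$, where $0<c_0\le1/2$ and $pc_0^{2p-4}\le1/16$.

\emph{Few contractions do not find the signal.} Consider nested subspaces $V_j$ of
dimension $j\le d$, where $d\le N\rho_0^2/8$. Suppose that $V_1=\RR\sigma_0$ and that
$V_{j+1}$ is a function of $\sigma_0,\Pi_{V_1}Y,\dots,\Pi_{V_j}Y$. Let $j_*$ be the first
index with $|P_{V_j}v|>\rho_0$. Write $\PP_r$ for the law at strength $r$. Given $v$ and
the past, each increment $(\Pi_{V_j}-\Pi_{V_{j-1}})\sqrt NY$ is a shifted standard
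Gaussian vector in its subspace. So the likelihood ratio of the first $j$ observations,
under $\PP_r$ against $\PP_0$, is
\[
  \mathcal L_j(r)=\exp\Big(rN\langle\Pi_{V_j}v^{\otimes p},Y\rangle
  -\tfrac12r^2N\|\Pi_{V_j}v^{\otimes p}\|^2\Big),\qquad\mathcal L_0=1 .
\]
The event $\{j_*=j\}$ is determined by $v$, $\sigma_0$ and the first $j-1$ observations.
On it, \eqref{seen} gives
$\mathcal L_{j-1}(r)^2\le\mathcal L_{j-1}(2r)\,e^{N\rho_0^2/16}$. Under $\PP_0$, the
space $V_d$ is independent of $v$. By Cauchy--Schwarz and \eqref{mgf},
\begin{equation}
  \PP_r(j_*\le d)^2\le e^{N\rho_0^2/16}\,\PP_{2r}(j_*\le d)\,\PP_0(j_*\le d)
  \le e^{-N\rho_0^2/8}.
\label{query}
\end{equation}

\emph{Few contractions simulate the flow.} Fix a small constant $t_*$ and put
$n=\lceil C_3(T+\log N)\rceil$. We build a curve $u(t)$ from $u(0)=\sigma_0$ in time
steps of length $t_*$. At the start of a step, the current unit vector lies in the
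current subspace. Compute successively the first $n$ Taylor coefficients of the solution
of $\dot\sigma=G(\sigma)$ from that vector. Adjoin each to the subspace, or adjoin some
new direction by a fixed rule if it is already there. Each coefficient is determined by
contractions of $Y$ with the earlier ones, so this procedure has the form considered
above. With $V$ the enlarged subspace, follow $\dot u=P_VG(u)$ for time $t_*$. This flow
is determined by $\Pi_VY$ and stays on the unit sphere of $V$. The final dimension is
$d=1+n\lceil T/t_*\rceil$, which is at most $N\rho_0^2/8$ if $C_1$ is large.

Suppose that $\mathcal B$ holds and $|P_{V_d}v|\le\rho_0$. On the ball of radius $2$ in
the complexification of $V$, we have $|\langle v,u\rangle|\le\rho$, so the polynomial map
$G$ is bounded by $C$. For $t_*$ small, the curve in each step therefore extends
holomorphically, inside this ball, to complex times within $2t_*$ of the start of the
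step. By induction its first $n$ Taylor coefficients are those computed above, since
they lie in $V$. Hence $(1-P_V)G(u(t))$ vanishes to order $n$ at the start of the step.
The Schwarz lemma bounds it by $C2^{-n}$ during the step.

Thus $|\dot u-G(u)|\le C2^{-n}$ and $|\langle v,u\rangle|\le\rho/2$ on $[0,T]$. The field
$G$ is $C$-Lipschitz on the convex set $\{|u|\le1,\ |\langle v,u\rangle|\le\rho\}$.
Consider a true trajectory started within $\epsilon$ of $\sigma_0$. Until $|R|$ reaches
$\rho$, its distance from $u(t)$ is at most $e^{CT}(\epsilon+C2^{-n})$. For large
$C_2,C_3$ this is at most $1/N<\rho/2$. So $|R|$ does not reach $\rho$, and
\eqref{query} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
(i) We may assume $N\rho^2\ge C_1T(T+\log N)$ with $C_1$ large, since otherwise the bound
is trivial. Let $\Lambda=N^6\epsilon^{-2}$, and obtain $\chi'$ from $\chi$ by setting to
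zero the entries below $\Lambda^{-1}\max\chi$. Generate $\varphi$ and $\varphi'$ from the
same standard Gaussian vector $g$. If $j$ maximizes $\chi_j$, then
$|\hat\varphi-\hat\varphi'|\le2\Lambda^{-1/2}|g|/|g_j|$. This is at most $\epsilon$
except with probability $C/N$.

Let $\psi((v,W),\sigma)$ be the indicator that some trajectory started within $\epsilon$
of $\sigma$ has $|R|\ge\rho$ at some time up to $T$. This function is invariant, and
Lemma~\ref{unif} gives $\log(1/p_{\rm unif})\ge cN\rho^2$. Apply \eqref{transfer} to
$\chi'$, for which $L\le C(\log N+\log^2T)$. The probability in (i) is at most
$CL/(N\rho^2)+C/N$, which proves (i).

(ii) Let $T=\max(1,t,s)$, and let constants also depend on $r$ and $T$. It suffices to
treat $C\sqrt{\log N/N}\le\rho\le c$. By rotational invariance, the law of
$\langle\sigma^0_t,\sigma^0_s\rangle$ is the same for all deterministic starts. On
$\mathcal B$ it is a $CN^{-1/2}$-Lipschitz function of $W$, by Gronwall's inequality.
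Gaussian concentration, applied to a Lipschitz extension, shows that it is within $\rho$
of $Q_N^0(t,s)$ except with probability $Ce^{-cN\rho^2}$. Now take a uniform start. On
$\mathcal B$ and the event of Lemma~\ref{unif}, \eqref{compare} shows that the signal
changes $Q(t,s)$ by at most $C\rho$. Moving the start by $\epsilon$ changes it by at most
$C/N$. So the event that some start within $\epsilon$ gives
$|Q(t,s)-Q^0_N(t,s)|\ge C\rho$ has probability at most $Ce^{-cN\rho^2}$. Transfer this
bound as in (i), and rescale $\rho$.

(iii) Write $v=R(0)\sigma_0+v_\perp$. Here $(v,\sigma_0)$ is independent of $W$. The law of
$W$ and the event $\mathcal B$ are invariant under rotations that fix $\sigma_0$. Hence
\begin{equation}
  \E\Big[\mathbf 1_{\mathcal B}\sup_{t\le T}|\langle v_\perp,\sigma^0_t\rangle|\Big]
  \le\int_0^T\E\big[\mathbf 1_{\mathcal B}|\langle v_\perp,\dot\sigma_t^0\rangle|\big]dt
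  \le\frac{CT}{\sqrt N}.
\label{null}
\end{equation}
Put $\rho=\sqrt{\log N/N}$. With probability $1-o(1)$ we have
$|R(0)|=\max_j|v_j|\ge\rho$. The sign of $R(0)$ is positive with probability $1/2$. For
even $p$ we can make it positive by replacing $v$ with $-v$. Assume that it is positive.
By \eqref{null}, outside an event of probability $o(1)$, $\mathcal B$ holds and
$\langle v,\sigma_t^0\rangle\ge\rho/2$ up to a small constant time $t_1\le1/2$. While
$t\le t_1$ and $0<R\le1/2$, \eqref{compare} gives
\[
  R(t)\ge\langle v,\sigma_t^0\rangle+\tfrac34A(t)-Cte^{Ct}A(t)\ge\tfrac12\big(\rho+A(t)\big).
\]
So $R$ stays positive and $\dot A\ge r2^{1-p}(\rho+A)^{p-1}$. Solutions of this
inequality blow up by time $2^{p-1}/((p-2)r\rho^{p-2})$, which is less than $t_1$ under
the assumption on $r$. Hence $R$ reaches $1/2$ before time $t_1$. For $R\ge1/2$ we have
$\dot R\ge r2^{1-p}(1-R)-C$. This gives $R(t)\ge1-C/r$ for all $t\ge1$.

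(iv) Now $\E R(0)^2=1/N$, and \eqref{null} still holds. Choose $\rho\to0$ with
$\rho\sqrt N\to\infty$ and $r\rho^{p-2}\to0$. With probability $1-o(1)$, $\mathcal B$
holds and $|\langle v,\sigma^0_t\rangle|\le\rho/2$ on $[0,T]$. Until $|R|$ reaches
$\rho$, \eqref{compare} gives $|\sigma_t-\sigma_t^0|\le e^{CT}Tr\rho^{p-1}=o(\rho)$. So
$|R|$ does not reach $\rho$.
\end{proof}

\section{Concluding remarks}
Theorem~\ref{T2} uses nothing about the dynamics except its symmetry, so it also applies
to the Langevin algorithm that motivated \cite{Saz}. For $p=3$, Khoury
\cite[Theorem~1.1]{Kho} proves the following for a uniform start, a fixed inverse
temperature below an absolute constant, and $1\le r=o(\sqrt{N/\log N})$. For all $d,b>0$
there is $M$ such that, for large $N$,
\[
  \PP\Big(\sup_{t\le N^d}|R(t)|>M\sqrt{\log N/N}\Big)\le N^{-b}.
\]
By \eqref{transfer}, the same event has probability at most $C/b$ for every profile
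$\chi(v,W)$ of range at most $\exp(e^{\sqrt{\log N}})$. Since $b$ is arbitrary, no such
profile leads this dynamics to the signal in polynomial time.

Our results require isotropic noise. In \cite{Saz} the noise is first summed over distinct
indices, and the terms with repeated indices are treated as $1/N$ corrections. For a start
on a coordinate axis these terms are not small, since the restricted noise has zero
gradient there. We make no claim about the restricted model, or about signals with a
non-uniform prior.

Two questions remain open. We do not know whether the dependence on $\Lambda$ in
Theorem~\ref{T1} can be removed. We also do not know how far the time horizon in
Theorem~\ref{T3}(i) can be extended. By Theorem~\ref{T2}, for profiles in the range above
it would be enough to show that a uniform start succeeds with superpolynomially small
probability.

\end{document}
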